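# SHARP SENSITIVITY BOUNDS AND NOISE POOLING FOR THE DECENTRALIZED KRASNOSEL'SKIĬ–MANN ITERATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The stochastic decentralized Krasnosel'skiĭ–Mann (D-KM) iteration covers many algorithms for learning over a network. Its known sensitivity bound is a centralized term plus a network term, and for a constant step both grow linearly in the number of rounds $K$. Under the same assumptions, we prove a pathwise bound that also allows the agents to offset a changed sample by small corrections. Without corrections, the network term drops to order $\log K$, and this order is optimal. With corrections whose total size exceeds a sharp threshold, the sensitivity is bounded independently of $K$, whichever agents make them. As a result, independent local noises pool. As $K$ grows, the released average attains the privacy of a trusted server that adds the sum of all the noises, even if some agents add none.

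## 1 INTRODUCTION

In decentralized learning, $M$ agents with $N$ samples each train a common model by exchanging iterates with their neighbours. Anonymous (n.d.) formulates a broad class of such methods as the D-KM iteration of a nonexpansive operator whose residual is at most $B$. Its private version, DP-KM, adds noise to the iterates. The basis for calibrating this noise is Theorem 1 of that paper, which bounds the change $\Delta_K$ in the averaged output when one sample is replaced:

$$\mathbb E\Delta_K\le \frac{2B\sum_{k<K}\alpha_k}{MN}+4B\sum_{k<K}(1+2\alpha_k)\sum_{l<k}\alpha_l\lambda^{k-1-l}.\tag{1}$$

Here $\alpha_k\in(0,1]$ are the steps and $1-\lambda$ is the spectral gap. The first term is the centralized bound of Hardt et al. (2016). The second has the form found by Sun et al. (2021) for decentralized SGD.

For smooth convex losses, the second term disappears when averaging follows the gradient step (Richards & Rebeschini, 2020). Le Bars et al. (2024) remove it for the update order of D-KM under a condition that here reads $\alpha_k\le\min_m w_{mm}$. On the complete graph with uniform weights, this means $\alpha_k\le 1/M$. Zeng & Lei (2025) relax Lipschitzness and smoothness, and Wang et al. (2026) obtain high-probability generalization bounds. These results compare two uncorrected runs, for which the first term of (1) cannot be improved in the worst case.

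A second line of work accounts for the noise added along the way. Privacy amplification by iteration (Feldman et al., 2018; Altschuler & Talwar, 2022; Bok et al., 2024; Bravo et al., 2025) absorbs the effect of a sample into shifts of later noise. Cyffers et al. (2023) apply it to fixed-point iterations. Applied to the stacked D-KM iterate on an unbounded domain, however, it gains nothing from the number of agents.

Gains from the network are known for correlated noise (Allouah et al., 2024) and through linear models of the adversary's view (Cyffers et al., 2022; Bellet et al., 2025). The closest result is that of Koskela & Kulkarni (2025). They obtain the trusted-server rate for the view of one node, under a spectral condition, when contributions depend only on the data and that view. They note that gradients evaluated at hidden states are not necessarily covered. We treat the final output, and we allow nonlinear dependence on all hidden states.

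Our contributions are as follows.

1. We prove a pathwise sensitivity bound with corrections, for every mixing matrix and all steps in $(0,1]$ (Theorem 1).
2. For a constant step, we replace the linear network term of (1) by $O(\log K)$ and keep the first term unchanged. Both the first term and the order $\log K$ are optimal.
3. We show that $2B\alpha/N$ per round is the exact threshold on the total correction for a sensitivity independent of $K$. When every agent makes corrections and the step is below a spectral threshold, we determine their least total squared size on every graph, up to a factor of order $\log K$.
4. We show that the privacy of the released average is governed by the sum of the local noise variances, with the optimal leading constant.

Section 2 gives the setting, Section 3 the sensitivity bounds and Section 4 the privacy guarantees. Section 5 concludes. All proofs are in the Appendix.

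## 2 PROBLEM STATEMENT

**Problem setting:** There are $M\ge2$ agents, and agent $m$ holds the samples $\xi_{1(m)},\dots,\xi_{N(m)}$ of a dataset $\Xi$. Row $m$ of $\mathbf X\in\mathbb R^{M\times p}$, written $\mathbf X(m)$, is the parameter of agent $m$. Norms are Euclidean for vectors and Frobenius for matrices.

**Definition 1 (Mixing Matrix)** *A mixing matrix $\mathbf W=[w_{ml}]$ is symmetric, has nonnegative entries, satisfies $\mathbf W\mathbf 1=\mathbf 1$, and has eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_M>-1$.*

Put $\lambda=\max\{|\lambda_2|,|\lambda_M|\}$ and $\mathbf L=\mathbf I-\mathbf W$. With $\mathbf L^+$ the pseudoinverse, the largest effective resistance of the network is

$$R=\max_{m,l}\,(e_m-e_l)^\top\mathbf L^{+}(e_m-e_l)\le\frac{2}{1-\lambda_2}.$$

**Definition 2 (D-KM and DP-KM)** *In round $k$, each agent independently draws a uniform batch of $n$ of its $N$ samples. Let row $m$ of $\mathbf T_k(\mathbf X)$ be the mean of $T(\mathbf X(m);\xi)$ over this batch. The iteration is*

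$$\mathbf X^0=0,\qquad \mathbf X^{k+1}=\mathcal A_k(\mathbf X^k+\mathbf Z^k),\qquad \mathcal A_k(\mathbf X)=\mathbf W\mathbf X+\alpha_k(\mathbf T_k(\mathbf X)-\mathbf X).$$

*Here $\mathbf Z^0=0$, and the noise vectors $\mathbf Z^k(m)$, $1\le k\le K$, are independent of each other and of the batches. The final local models are the rows of $\mathbf X^K+\mathbf Z^K$, and the released average is their mean. D-KM is the case $\mathbf Z=0$.*

The bound (1) concerns $n=1$. We allow any $1\le n\le N$.

**Privacy Concern:** Two datasets are adjacent if they differ in one sample. An output is $(\varepsilon,\delta)$-differentially private (DP) if $\mathbb P_\Xi(A)\le e^\varepsilon\mathbb P_{\Xi'}(A)+\delta$ for all output events $A$ and all adjacent $\Xi,\Xi'$. Our adversary sees the final output but not the intermediate messages.

## 3 SENSITIVITY OF THE STOCHASTIC D-KM ALGORITHM

In this section we define a sensitivity that contains $\Delta_K$ as a special case, and we bound it from both sides.

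**Assumption 1** *For every $\xi$, the map $T(\cdot\,;\xi)$ is nonexpansive, and $\|T(x;\xi)-x\|\le B$ for all $x$.*

**Definition 3 (Sensitivity with Corrections)** *Let $\Xi,\Xi'$ differ in one sample of agent $j$. Let $\mathcal A'_k$ be the update on $\Xi'$ with the same batch indices. The corrected run on $\Xi'$ is*

$$\mathbf Y^0=0,\qquad\mathbf Y^{k+1}=\mathcal A'_k(\mathbf Y^k+\mathbf Z^k+\mathbf U^k),$$

*where $\mathbf U^0=0$ and $\mathbf U^k$ depends only on the noise and batches of rounds before $k$. We set*

$$\mathbf E^k=\mathbf X^k-\mathbf Y^k,\qquad d_k=\|\mathbf E^k\|/\sqrt M.$$

Corrections exist only in the analysis. They are the shifts of Feldman et al. (2018), now assigned to individual agents. For $\mathbf Z=\mathbf U=0$, the distance $\Delta_K$ between the two averaged outputs is at most $d_K$. As in the proof of (1), expectations are taken for a fixed adjacent pair.

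Let $b_k$ indicate that the differing sample is drawn in round $k$. The $b_k$ are independent Bernoulli variables with mean $q=n/N$. Fix any $\beta\in(0,(1+\lambda_M)/2)$ and define

$$\kappa=1+\lambda_M-2\beta,\qquad \Gamma=\frac R\kappa,\qquad g_k=\frac{2B\alpha_kb_k}{n},\qquad \chi_k=\frac{2MB^2\alpha_k(\alpha_k-\beta)_+}{\beta}.$$

The parameter $\beta$ does not restrict the steps. The term $\chi_k$ vanishes when $\alpha_k\le\beta$.

**Theorem 1 (Pathwise Sensitivity)** *Let Assumption 1 hold and let $\alpha_k\in(0,1]$. Take any budgets $a_k(m)\ge0$, with totals $a_k=\sum_m a_k(m)$. Let $\mathbf U^k(m)$ be the projection of $\mathbf E^k(m)$ onto the centred ball of radius $a_k(m)$. Then, for every realization of the batches and the noise, and for all $\rho_0,\dots,\rho_{K-1}>0$,*

$$d_K\le\max_{0\le t<K}\left\{\rho_t+\frac1M\sum_{k=t}^{K-1}\left(g_k-a_k+\frac{\Gamma(a_k+2g_k)^2+\chi_k}{\rho_k}\right)\right\}.\tag{2}$$

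Only the totals $a_k$ enter (2). To first order, a correction anywhere in the network cancels an equal perturbation at agent $j$.

For a constant step $\alpha$, write $\chi=\chi_k$, $c=2B\alpha/n$ and $\bar g=\mathbb Eg_k=2B\alpha/N$. Zero budgets give the direct improvement of (1).

**Corollary 1 ($\Delta_K$-Sensitivity)** *Under Assumption 1, for all $\alpha_k\in(0,1]$,*

$$\mathbb E\Delta_K\le\frac{2B\sum_{k<K}\alpha_k}{MN}+8B\sqrt{\frac{\Gamma\sum_{k<K}\alpha_k^2}{MNn}}+2\sqrt{\frac1M\sum_{k<K}\chi_k}.\tag{3}$$

*For every constant step $\alpha\in(0,1]$, also*

$$\mathbb E\Delta_K\le\frac{2B\alpha K}{MN}+\frac cM+\left(4\Gamma c+\frac{\chi}{\bar g}\right)(1+\ln K).\tag{4}$$

For $\alpha_k=1/(k+1)$, the network term of (1) grows like $\ln K$, while that of (3) is bounded. When $\alpha_k\le\min_mw_{mm}$, the argument of Le Bars et al. (2024) already gives the first term alone, so Corollary 1 is of interest outside that range. Positive budgets remove the growth in $K$ altogether.

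**Corollary 2 (Sensitivity Independent of $K$)** *Let the step $\alpha\in(0,1]$ be constant, $\eta\in(0,1]$ and $\delta_0\in(0,1)$. Use the corrections of Theorem 1 with totals $a_k=(1+\eta)\bar g$, split among the agents in any way. For each $K$ there is an event of probability at least $1-\delta_0$, determined by $b_0,\dots,b_{K-1}$, on which, for all values of the noise,*

$$d_K\le r:=\frac1\eta\left(64\Gamma c+\frac{8\chi}{\bar g}+\frac{2c}{M}\ln\frac1{\delta_0}\right).\tag{5}$$

If every agent makes corrections, we can also close the remaining gap efficiently. Call $\mathbf U^1,\dots,\mathbf U^K$ *complete* if $\mathbf U^K=\mathbf E^K$, so that the two runs end with the same $M$ local models. Put

$$S^2=\sum_{k=1}^K\|\mathbf U^k\|^2,\qquad G_K=\sum_{t<K}(\mathbf W^{2t})_{jj}.$$

Thus $G_K$ is a sum of return probabilities of the random walk with kernel $\mathbf W$.

**Theorem 2 (Complete Corrections)** *Under Assumption 1, for every constant step $\alpha\in(0,1]$, there are complete corrections with*

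$$\sqrt{\mathbb ES^2}\le\bar g\sqrt{\frac KM}+\sqrt{(4\Gamma\bar g^2+\bar gc+2\chi)(1+\ln K)}.\tag{6}$$

*If $\alpha\le\beta$, there are complete corrections with*

$$\mathbb ES^2\le\frac{12\ln(K+1)}{\kappa}\,(\bar g^2G_K+\bar gc).\tag{7}$$

*For $n=N$, both bounds hold for every value of the noise, without expectations.*

Table 1 lists the standard orders of the graph quantities for lazy random-walk weights (see Levin & Peres, 2017).

Table 1: Graph quantities under different topologies

| Graph topology | $1/(1-\lambda)$ in (1) | $R$ in (2)–(6) | $G_K$ in (7) |
|---|---|---|---|
| Ring | $M^2$ | $M$ | $K/M+\sqrt K$ |
| Two-dimensional torus | $M$ | $\log M$ | $K/M+\log(K+1)$ |
| Expander or complete graph | $1$ | $1$ | $K/M+1$ |

**Theorem 3 (Lower Bounds)** *The following hold for instances satisfying Assumption 1.*

*(a) For every $\mathbf W$, $j$, $N$, $n$ and step sequence, there is an instance with $\Delta_K=\frac1M\sum_{k<K}g_k$. In it, any corrections with $\|\mathbf U^k(m)\|\le a_k(m)$ leave $d_K\ge\frac1M\sum_{k<K}(g_k-a_k)$.*

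*(b) In the same instance with a constant step, all complete corrections have $\mathbb ES^2\ge(\bar g^2G_K+\bar gc)/8$.*

*(c) Let $M=4$, $N=1$, $B=2$, $\alpha=1$ and $\mathbf W=\frac14\mathbf 1\mathbf 1^\top$. For every sufficiently large $K$ there is an instance in $\mathbb R^2$ with*

$$\Delta_K\ge\frac{2B\alpha K}{MN}+\frac{\ln K}{100}.$$

By (a), the first terms of (3) and (4) are exact, and any constant total budget below $\bar g$ leaves linear growth. By (b), the bound (7) is tight on every graph up to a factor $O(\kappa^{-1}\ln(K+1))$. By (c), no bound valid under Assumption 1 for all steps can have a network term of order $o(\log K)$. The operator in (c) is nonexpansive but is not a gradient step.

**Remark 1** Suppose that $x\mapsto x-T(x;\xi)$ is only measurable, monotone and bounded by $B$, as for subgradient steps on non-smooth convex Lipschitz losses. Then all our upper bounds hold with $\chi_k=4MB^2\alpha_k^2/\beta$ (see Appendix A.1).

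## 4 DIFFERENTIAL PRIVACY VIA NOISE POOLING

We now turn corrections into privacy. The first statement below applies to any noise law, including the truncated laws proposed for DP-KM. For Gaussian noise, let $\Phi$ be the standard normal distribution function and put

$$\delta_\mu(\varepsilon)=\Phi(-\varepsilon/\mu+\mu/2)-e^\varepsilon\Phi(-\varepsilon/\mu-\mu/2).$$

This is the privacy curve of a Gaussian mechanism whose ratio of sensitivity to noise is $\mu$ (Dong et al., 2022).

**Theorem 4 (Noise Pooling)** *Let Assumption 1 hold with a constant step $\alpha\in(0,1]$, and let $\eta,\delta_0,r$ be as in Corollary 2.*

*(a) Let $\pi$ be a probability vector on the agents. Consider the mechanisms that add $\mathbf Z^k(m)$ to a query of $\ell_2$-sensitivity $\pi_m(1+\eta)\bar g$ for $1\le k<K$, and $\pi_mMr$ for $k=K$. If every adaptive composition of these mechanisms, in order of $k$, is $(\varepsilon,\delta)$-DP, then the released average is $(\varepsilon,\delta+\delta_0)$-DP.*

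*(b) Let $\mathbf Z^k(m)\sim\mathcal N(0,\sigma_m^2I_p)$, with $\sigma_m\ge0$ not all zero. The released average is $(\varepsilon,\delta_\mu(\varepsilon)+\delta_0)$-DP for all $\varepsilon\ge0$, where*

$$\mu^2=\frac{(1+\eta)^2\bar g^2K+M^2r^2}{\sum_m\sigma_m^2}.\tag{8}$$

*(c) Suppose in addition that $n=N$ and all $\sigma_m=\sigma$. The $M$ final local models are jointly $(\varepsilon,\delta_\mu(\varepsilon))$-DP for all $\varepsilon\ge0$, where $\sigma\mu$ is the right side of (6).*

Suppose $\sum_m\sigma_m^2=\bar g^2K/\mu_0^2$, and take $\eta=K^{-1/3}$ and $\delta_0=1/K$. Then (8) gives $\mu\to\mu_0$ as $K\to\infty$, with the other parameters fixed. This limit is optimal on every graph (Appendix A.2.6). It equals the parameter that Gaussian composition gives to a trusted server that sums the full-batch updates and adds the sum of the noises in each round.

With full batches, composition gives agent $m$ the local parameter $\mu_m=\bar g\sqrt K/\sigma_m$. For the released average, (8) therefore says that asymptotically

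$$\mu^{-2}=\sum_m\mu_m^{-2}.$$

Equal noise levels gain a factor $\sqrt M$ over local accounting. A single noisy agent also protects the samples of all the others, even if they add no noise.

## 5 CONCLUSION

We have extended the sensitivity bound (1) to runs with corrections, under the same assumptions. The extension gives the optimal growth of the network term in $K$, the exact budget threshold for a sensitivity independent of $K$, and trusted-server privacy from independent local noise.

The privacy guarantees concern the final output and do not protect a noiseless agent from its neighbours. The first term of (8) dominates only once $K$ exceeds $(Mr/\bar g)^2$. We do not claim that the dependence of $r$ or $\chi$ on $M$, $N$ and the graph is optimal.

## REFERENCES

Y. Allouah, A. Koloskova, A. El Firdoussi, M. Jaggi, and R. Guerraoui. The privacy power of correlated noise in decentralized learning. *ICML*, 2024.

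J. Altschuler and K. Talwar. Privacy of noisy stochastic gradient descent: More iterations without more privacy loss. *NeurIPS*, 2022.

Anonymous. A general differentially private learning framework for decentralized data. Manuscript under double-blind review, n.d.

R. Bassily, V. Feldman, C. Guzmán, and K. Talwar. Stability of stochastic gradient descent on nonsmooth convex losses. *NeurIPS*, 2020.

A. Bellet, E. Cyffers, D. Frey, R. Gaudel, D. Lerévérend, and F. Taïani. Unified privacy guarantees for decentralized learning via matrix factorization. *arXiv:2510.17480*, 2025.

J. Bok, W. Su, and J. Altschuler. Shifted interpolation for differential privacy. *ICML*, 2024.

M. Bravo, J. P. Flores-Mella, and C. Guzmán. Mixing times and privacy analysis for the projected Langevin algorithm under a modulus of continuity. *arXiv:2501.04134*, 2025.

E. Cyffers, M. Even, A. Bellet, and L. Massoulié. Muffliato: Peer-to-peer privacy amplification for decentralized optimization and averaging. *NeurIPS*, 2022.

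E. Cyffers, A. Bellet, and D. Basu. From noisy fixed-point iterations to private ADMM for centralized and federated learning. *ICML*, 2023.

J. Dong, A. Roth, and W. Su. Gaussian differential privacy. *Journal of the Royal Statistical Society, Series B*, 84, 2022.

V. Feldman, I. Mironov, K. Talwar, and A. Thakurta. Privacy amplification by iteration. *FOCS*, 2018.

M. Hardt, B. Recht, and Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. *ICML*, 2016.

J. F. C. Kingman. A martingale inequality in the theory of queues. *Proceedings of the Cambridge Philosophical Society*, 60, 1964.

A. Koskela and T. Kulkarni. Differential privacy of decentralized learning: Centralized rate conditions and nearly tight guarantees. *arXiv:2505.19969*, 2025.

B. Le Bars, A. Bellet, M. Tommasi, K. Scaman, and G. Neglia. Improved stability and generalization guarantees of the decentralized SGD algorithm. *ICML*, 2024.

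D. Levin and Y. Peres. *Markov Chains and Mixing Times*, second edition. AMS, 2017.

D. Richards and P. Rebeschini. Graph-dependent implicit regularisation for distributed stochastic subgradient descent. *JMLR*, 21, 2020.

A. Smith and A. Thakurta. Fully adaptive composition for Gaussian differential privacy. *arXiv preprint*, 2022.

T. Sun, D. Li, and B. Wang. Stability and generalization of decentralized stochastic gradient descent. *AAAI*, 2021.

J. Wang, P. Luo, Z. Wen, D. Li, and T. Sun. Unveiling high-probability generalization in decentralized SGD. *arXiv:2605.10205*, 2026.

K. Yuan, Q. Ling, and W. Yin. On the convergence of decentralized gradient descent. *SIAM Journal on Optimization*, 26, 2016.

S. Zeng and Y. Lei. Stability and generalization analysis of decentralized SGD: Sharper bounds beyond Lipschitzness and smoothness. *ICML*, 2025.

## A APPENDIX

We first give three lemmas and then prove the results in order.

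### A.1 PRELIMINARIES

Write $\mathcal E(\mathbf D)=\langle\mathbf D,\mathbf L\mathbf D\rangle$. Since $\mathbf L\preceq(1-\lambda_M)\mathbf I$ and $0<\kappa<1+\lambda_M<2$, we have

$$R\ge\frac2{1-\lambda_M}\ge1,\qquad\Gamma\ge\frac{2}{1-\lambda_M^2}\ge2.$$

**Lemma 1** *For every $\mathbf D\in\mathbb R^{M\times p}$ and every $m$,*
$$\big|\,\|\mathbf D(m)\|-\|\mathbf D\|/\sqrt M\,\big|\le\sqrt{R\,\mathcal E(\mathbf D)}.$$

*Proof.* The vector $e_m-e_l$ lies in the range of $\mathbf L$. Cauchy–Schwarz therefore gives $\|\mathbf D(m)-\mathbf D(l)\|\le\sqrt{R\,\mathcal E(\mathbf D)}$ for all $l$. The number $\|\mathbf D\|/\sqrt M$ lies between the smallest and the largest row norm. ∎

The next lemma retains the energy dissipated by gossip. The threshold $(1+\lambda_M)/2$ is familiar from decentralized gradient descent (Yuan et al., 2016). Zeng & Lei (2025) also combine co-coercivity with control of the disagreement between neighbours.

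**Lemma 2** *Let $\mathbf D=\mathbf E^k-\mathbf U^k$ and $\mathcal E=\mathcal E(\mathbf D)$. Then*

$$\|\mathbf E^{k+1}\|^2\le\|\mathbf D\|^2-\kappa\mathcal E+2g_k\big(\|\mathbf D(j)\|+\sqrt{\mathcal E}\big)+g_k^2+2\chi_k.$$

*Proof.* Put $\alpha=\alpha_k$, $\mathbf X=\mathbf X^k+\mathbf Z^k$ and $\mathbf Y=\mathbf Y^k+\mathbf Z^k+\mathbf U^k$, so that $\mathbf X-\mathbf Y=\mathbf D$. Define

$$\mathbf H=\mathbf D-(\mathbf T_k(\mathbf X)-\mathbf T_k(\mathbf Y)),\qquad \mathbf F=\mathcal A_k(\mathbf X)-\mathcal A_k(\mathbf Y)=\mathbf W\mathbf D-\alpha\mathbf H.$$

Assumption 1 gives $\|\mathbf D(m)-\mathbf H(m)\|\le\|\mathbf D(m)\|$ and $\|\mathbf H(m)\|\le2B$ for all $m$. In particular, $2\langle\mathbf D,\mathbf H\rangle\ge\|\mathbf H\|^2$. Expanding the square,

$$\|\mathbf F\|^2=\|\mathbf W\mathbf D\|^2-2\alpha\langle\mathbf D,\mathbf H\rangle+2\alpha\langle\mathbf L\mathbf D,\mathbf H\rangle+\alpha^2\|\mathbf H\|^2.$$

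Since $\mathbf I-\mathbf W^2\succeq(1+\lambda_M)\mathbf L$, the first term is at most $\|\mathbf D\|^2-(1+\lambda_M)\mathcal E$. Since $1-\lambda_M\le2(1-\beta)$,

$$2\alpha\langle\mathbf L\mathbf D,\mathbf H\rangle\le2\beta\mathcal E+\frac{\alpha^2}{2\beta}\mathcal E(\mathbf H)\le2\beta\mathcal E+\frac{\alpha^2(1-\beta)}\beta\|\mathbf H\|^2.$$

Together these give

$$\|\mathbf F\|^2\le\|\mathbf D\|^2-\kappa\mathcal E+\Big(\frac{\alpha^2}\beta-\alpha\Big)\|\mathbf H\|^2\le\|\mathbf D\|^2-\kappa\mathcal E+2\chi_k.\tag{A1}$$

Next,

$$\mathbf F(j)=(1-\alpha)\mathbf D(j)+\alpha(\mathbf D(j)-\mathbf H(j))-(\mathbf L\mathbf D)(j).$$

Cauchy–Schwarz gives $\|(\mathbf L\mathbf D)(j)\|^2\le\mathbf L_{jj}\mathcal E\le\mathcal E$. Hence

$$\|\mathbf F(j)\|\le\|\mathbf D(j)\|+\sqrt{\mathcal E}.\tag{A2}$$

Finally, $\mathbf E^{k+1}-\mathbf F=\mathcal A_k(\mathbf Y)-\mathcal A_k'(\mathbf Y)$ is supported on row $j$ and has norm at most $g_k$. Thus $\|\mathbf E^{k+1}\|^2\le\|\mathbf F\|^2+2g_k\|\mathbf F(j)\|+g_k^2$, and the lemma follows from (A1) and (A2). ∎

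In the setting of Remark 1, we have only $\langle\mathbf D,\mathbf H\rangle\ge0$ and $\|\mathbf H(m)\|\le2B$. The last term of (A1) becomes $4MB^2\alpha^2/\beta$, and (A2) gains $2\alpha B$. This adds $4\alpha Bg_k\le8\alpha^2B^2\le4MB^2\alpha^2/\beta$ to the final bound. So Lemma 2 holds with $\chi_k=4MB^2\alpha_k^2/\beta$. The upper bounds below use nonexpansiveness only through Lemma 2, which proves the remark.

The third lemma is the Gaussian case of fully adaptive composition (Smith & Thakurta, 2022). We include a proof.

**Lemma 3** *Let $\zeta^1,\dots,\zeta^K$ be independent standard Gaussian vectors. Let $u^k$ be a function of $\zeta^1,\dots,\zeta^{k-1}$, with $\sum_k\|u^k\|^2\le\mu^2$ always. Then, for every measurable $A$ and every $\varepsilon\ge0$,*
$$\mathbb P(\zeta+u\in A)\le e^\varepsilon\mathbb P(\zeta\in A)+\delta_\mu(\varepsilon).$$

*Proof.* Append one more Gaussian coordinate, with a shift that makes the sum of squares exactly $\mu^2$. Put $\Lambda=\sum_k\langle u^k,\zeta^k\rangle+\mu^2/2$. Successive conditioning gives $\mathbb E\exp(t(\Lambda-\mu^2/2)-t^2\mu^2/2)=1$ for all real $t$. Hence $\Lambda\sim\mathcal N(\mu^2/2,\mu^2)$.

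The triangular bijection $\zeta\mapsto\zeta+u$ preserves Lebesgue measure, so $\mathbb P(\zeta\in A)=\mathbb E[\mathbb 1_A(\zeta+u)e^{-\Lambda}]$. Therefore

$$\mathbb P(\zeta+u\in A)-e^\varepsilon\mathbb P(\zeta\in A)\le\mathbb E(1-e^{\varepsilon-\Lambda})_+=\delta_\mu(\varepsilon).\qquad∎$$

### A.2 PROOF OF MAIN RESULTS

#### A.2.1 Proof of Theorem 1

Put $h_k=\Gamma(a_k+2g_k)^2+\chi_k$. Fix $k$ and drop it from $a_k,g_k,h_k,\chi_k,\rho_k$. Let $\mathbf D,\mathcal E$ be as in Lemma 2, and let $x=\|\mathbf D\|/\sqrt M$.

By the choice of the correction, $\|\mathbf E^k(m)\|=\|\mathbf D(m)\|+a_k(m)$ whenever $\mathbf D(m)\ne0$. With Lemma 1, this gives

$$\|\mathbf D\|^2\le Md_k^2-2\sum_ma_k(m)\|\mathbf D(m)\|\le Md_k^2-2ax+2a\sqrt{R\mathcal E}.$$

Lemma 1 and $R\ge1$ also give

$$\|\mathbf D(j)\|+\sqrt{\mathcal E}\le x+2\sqrt{R\mathcal E}.\tag{A3}$$

Substituting both bounds into Lemma 2,

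$$Md_{k+1}^2\le Md_k^2+2(g-a)x+\Big[2(a+2g)\sqrt{R\mathcal E}-\kappa\mathcal E\Big]+g^2+2\chi.$$

The bracket is at most $\Gamma(a+2g)^2$. Since $d_k-a\le x\le d_k$, we have $2(g-a)x\le2(g-a)d_k+2a^2$. Moreover, $2a^2+g^2\le\Gamma(a+2g)^2$ because $\Gamma\ge2$. Consequently,

$$d_{k+1}^2\le f(d_k),\qquad f(y):=y^2+\frac{2(g-a)y+2h}{M}.$$

For $a=0$, this is the type of recursion used by Bassily et al. (2020) for non-smooth SGD.

The function $f$ is convex, and it is nonnegative because $h\ge(g-a)^2$. Put $\ell_k=(g-a+h/\rho)/M$. For $y\ge\rho$,

$$\sqrt{f(y)}\le\frac{f(y)+y^2}{2y}\le y+\ell_k.$$

Since $h\ge2a^2$ and $M\ge2$, we have $(2-\sqrt2)\sqrt{h/M}\ge a/M$. It follows that

$$\sqrt{f(0)}=\sqrt{2h/M}\le2\sqrt{h/M}-a/M\le\rho+\ell_k.$$

By convexity, $\sqrt{f(y)}\le\rho+\ell_k$ on all of $[0,\rho]$. In every case, therefore,

$$d_{k+1}\le\max\{d_k,\rho_k\}+\ell_k.$$

Induction from $d_0=0$ gives $d_K\le\max_{0\le t<K}\{\rho_t+\sum_{k=t}^{K-1}\ell_k\}$, which is (2). ∎

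#### A.2.2 Proof of Corollary 1

Take all budgets to be zero, so that $h_k=4\Gamma g_k^2+\chi_k$. For a constant $\rho$, (2) gives

$$\mathbb Ed_K\le\frac1M\sum_k\mathbb Eg_k+\rho+\frac{1}{M\rho}\sum_k\mathbb Eh_k.$$

We have $\mathbb Eg_k=2B\alpha_k/N$ and $\mathbb Eg_k^2=4B^2\alpha_k^2/(Nn)$. Minimizing over $\rho$ and using $\sqrt{x+y}\le\sqrt x+\sqrt y$ proves (3).

For (4), let $N_k=\sum_{l<k}b_l$. Because (2) is pathwise, we may take $\rho_k=c(1+N_k)/M$. This gives

$$d_K\le\frac{c(1+N_K)}M+\sum_{k<K}\frac{h_k}{c(1+N_k)}.$$

The variable $h_k$ is independent of $N_k$ and has mean $4\Gamma c\bar g+\chi$. Also

$$\mathbb E\frac1{1+N_k}=\frac{1-(1-q)^{k+1}}{q(k+1)}\le\frac1{q(k+1)}.$$

Since $qc=\bar g$, summing over $k$ proves (4). ∎

#### A.2.3 Proof of Corollary 2

Since $a_k\le2\bar g\le2c$ and $g_k\le c$,

$$h_k\le\Gamma(2a_k^2+8g_k^2)+\chi\le(8\Gamma c+\chi/\bar g)(\bar g+g_k).$$

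Take $\rho_k=\rho=8(8\Gamma c+\chi/\bar g)/\eta$ and $\theta=2\eta/3$. Then $(1+\eta/8)(1+\theta)\le1+7\eta/8$, so

$$g_k-a_k+\frac{h_k}\rho\le\Big(1+\frac\eta8\Big)g_k-\Big(1+\frac{7\eta}8\Big)\bar g\le\Big(1+\frac\eta8\Big)c\,\big(b_k-(1+\theta)q\big).$$

We now use the martingale argument of Kingman (1964). As $\theta\le1$,

$$\mathbb Ee^{\theta(b_k-(1+\theta)q)}\le e^{q(e^\theta-1-\theta-\theta^2)}\le1.$$

The products of these exponentials, taken backwards from $k=K-1$, form a nonnegative supermartingale. By its maximal inequality, with probability at least $1-\delta_0$,

$$\max_{0\le t<K}\sum_{k=t}^{K-1}\big(b_k-(1+\theta)q\big)\le\frac1\theta\ln\frac1{\delta_0}.$$

Since $(1+\eta/8)/\theta\le2/\eta$, (2) gives (5) on this event. ∎

#### A.2.4 Proof of Theorem 2

We use linear corrections, as in shifted interpolation (Bok et al., 2024). A harmonic sum like the one below appears for a single machine in Bravo et al. (2025).

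Fix $\omega>1$. Set $\mathbf U^k=\theta_k\mathbf E^k$ with $\theta_k=\omega/(K-k+\omega)$. These corrections are complete because $\theta_K=1$. For $k<K$, put $s=K-k$, $\gamma_k=(\omega-1)/s$ and $\mathbf D^k=(1-\theta_k)\mathbf E^k$. Then

$$\theta_k\|\mathbf E^k\|^2=\|\mathbf U^k\|^2+\frac\omega s\|\mathbf D^k\|^2,\qquad\frac\omega s=\theta_{k+1}(1+\gamma_k).$$

Summing over $k$, with $\mathbf E^0=0$ and $\mathbf U^K=\mathbf E^K$, gives the identity

$$S^2=\sum_{k<K}\theta_{k+1}\Big(\|\mathbf E^{k+1}\|^2-(1+\gamma_k)\|\mathbf D^k\|^2\Big).$$

Let $Q_k(\mathbf D)=\gamma_k\|\mathbf D\|^2+\kappa\mathcal E(\mathbf D)$. Let $\nu_k$ be the least constant such that $(\|\mathbf D(j)\|+\sqrt{\mathcal E(\mathbf D)})^2\le\nu_kQ_k(\mathbf D)$ for all $\mathbf D$. By Lemma 2, the $k$-th expression in parentheses is at most

$$-Q_k(\mathbf D^k)+2g_k\sqrt{\nu_kQ_k(\mathbf D^k)}+g_k^2+2\chi.$$

The matrix $\mathbf D^k$ is bounded, because the residuals are, and it is independent of $g_k$. Also $\mathbb Eg_k^2=\bar gc$, and $-Q+2\bar g\sqrt{\nu Q}\le\bar g^2\nu$. Hence

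$$\mathbb ES^2\le\sum_{k<K}\theta_{k+1}(\bar g^2\nu_k+\bar gc+2\chi).\tag{A4}$$

For $n=N$ we have $g_k=\bar g=c$, so (A4) holds without the expectation.

*Proof of (6).* Inequality (A3) holds for every $\mathbf D$, so Cauchy–Schwarz gives $\nu_k\le1/(\gamma_kM)+4\Gamma$. Moreover, $\theta_{k+1}\le\omega/s$ and $\theta_{k+1}/\gamma_k\le\omega/(\omega-1)$. Let $A_1,A_2$ be the two terms on the right of (6). Then

$$\mathbb ES^2\le\frac{\omega}{\omega-1}A_1^2+\omega A_2^2.$$

For $\omega=1+A_1/A_2$, the right side equals $(A_1+A_2)^2$.

*Proof of (7).* Here $\chi=0$. Take $\omega=2$, so that $\gamma_k=1/s$ and $\sum_{k<K}\theta_{k+1}\le2\ln(K+1)$. For $z\in[-1,1]$,

$$\Big(\frac1s+1-z^2\Big)\sum_{t<s}z^{2t}=\frac1s\sum_{t<s}z^{2t}+1-z^{2s}\ge1.$$

Since $1-z^2\le2(1-z)$ and $\kappa<2$, the spectral theorem gives

$$(s^{-1}\mathbf I+\kappa\mathbf L)^{-1}\preceq\frac2\kappa\sum_{t<s}\mathbf W^{2t}.$$

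By Cauchy–Schwarz, $\|\mathbf D(j)\|^2\le(2G_K/\kappa)Q_k(\mathbf D)$. As $G_K\ge1$, we obtain $\nu_k\le4G_K/\kappa+2/\kappa\le6G_K/\kappa$. Now (A4) gives (7). ∎

#### A.2.5 Proof of Theorem 3

**(a)** Take $p=1$ and $T(x;\xi)=x+\xi$ with $|\xi|\le B$. Let the differing sample be $B$ in $\Xi$ and $-B$ in $\Xi'$, and let all other samples be zero. Then

$$\mathbf E^{k+1}=\mathbf W(\mathbf E^k-\mathbf U^k)+g_ke_j.$$

Summing the rows gives $\mathbf 1^\top\mathbf E^K=\sum_{k<K}(g_k-\mathbf 1^\top\mathbf U^k)$. Both claims follow, since $d_K\ge\mathbf 1^\top\mathbf E^K/M$.

**(b)** In this instance, completeness means

$$\sum_{k=1}^K\mathbf W^{K-k}\mathbf U^k=y:=\sum_{k<K}g_k\mathbf W^{K-1-k}e_j.$$

Put $\mathbf C=\sum_{t<K}\mathbf W^{2t}$ and $\mathbf J=\sum_{t<K}\mathbf W^t$. The least-norm solution of this linear system has squared norm $y^\top\mathbf C^{-1}y$. The $g_k$ are independent with variance $\bar g(c-\bar g)$, so

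$$\mathbb ES^2\ge\bar g^2(\mathbf J^2\mathbf C^{-1})_{jj}+\bar g(c-\bar g).$$

The identity $(\mathbf I+\mathbf W)\mathbf C=(\mathbf I+\mathbf W^K)\mathbf J$ implies $(\mathbf I+\mathbf W)^2\mathbf C\preceq4\mathbf J^2\mathbf C^{-1}$. As $\mathbf W$ has nonnegative entries, the $(j,j)$ entry of the left side is at least $\mathbf C_{jj}=G_K$. Thus

$$\mathbb ES^2\ge\bar g^2G_K/4+\bar g(c-\bar g)\ge(\bar g^2G_K+\bar gc)/8,$$

where the last step uses $G_K\ge1$ and $c\ge\bar g$.

**(c)** Let $K\ge25$ and $\tau=1/K$. For $(v,w)\in\mathbb R^2$, let $z$ be $3w/2$ clipped to $[-1,1]$, and let $s$ be $v+w$ clipped to $[0,1]$. Define

$$P=\min\{1,\sqrt{v^2+z^2}-v\},\qquad \varphi(v,w)=(-P/10,\;z)+\tau s\,(1,1).$$

The map $\varphi$ is Lipschitz, $\varphi(0)=0$ and $\|\varphi\|\le2$.

*The map $I-\varphi$ is nonexpansive.* Let $J_0,J_1$ be the Jacobians of the two summands of $\varphi$. Direct differentiation shows that, almost everywhere,

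$$0\le-\partial_vP\le2,\qquad(\partial_zP)^2\le-2\partial_vP.$$

Hence $J_0h=(ah_1-bh_2,\;z'h_2)$ for numbers $0\le a\le1/5$, $0\le z'\le3/2$ and $b^2\le az'^2/5$. Using $|bh_1h_2|\le ah_1^2/2+z'^2h_2^2/10$, we get

$$\langle J_0h,h\rangle\ge\tfrac12ah_1^2+\tfrac{17}{30}z'^2h_2^2,\qquad\|J_0h\|^2\le\tfrac25ah_1^2+\tfrac{27}{25}z'^2h_2^2.$$

So $\|J_0h\|^2\le1.92\langle J_0h,h\rangle$. Also $\|J_1h\|^2\le2\tau\langle J_1h,h\rangle$, with $2\tau\le0.08$. For $J=J_0+J_1$, Cauchy–Schwarz gives

$$\|Jh\|^2\le2\Big(\frac{\|J_0h\|^2}{1.92}+\frac{\|J_1h\|^2}{0.08}\Big)\le2\langle Jh,h\rangle.$$

Thus $\|(I-J)h\|\le\|h\|$ almost everywhere, and the Lipschitz map $I-\varphi$ is nonexpansive.

*The instance.* Each sample specifies a residual $x-T(x;\xi)$:

- Agent 1 has the constant residual $(-2,0)$ in $\Xi$ and $(2,0)$ in $\Xi'$.
- Agent 2 has the constant residual $(-2,0)$.
- Agent 3 has the residual $\varphi$.
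- Agent 4 has $\varphi$ conjugated by the reflection $(v,w)\mapsto(v,-w)$.

On $\Xi'$, the average and agents 3 and 4 stay at the origin. On $\Xi$, by symmetry, the average is $(u_k,0)$ and agents 3 and 4 are at $(v_k,\pm w_k)$. With $p_k=P_k/10-\tau s_k\in[-\tau,1/10]$, the updates are

$$u_{k+1}=u_k+1+p_k/2,\qquad v_{k+1}=u_k+p_k,\qquad w_{k+1}=-z_k-\tau s_k.$$

We have $(v_2,w_2)=(1,0)$ and $(v_3,w_3)=(2-\tau,-\tau)$. For $k\ge4$, we have $v_k\ge2.9$ and $|w_k|\le1+\tau$. Hence $s_k=1$ for all $k\ge2$. Also $0\le v_k\le1.05k$.

Up to the first index $k_0$ with $|z_{k_0}|=1$, the last recursion gives

$$w_k+\tfrac25\tau=\big(-\tfrac32\big)^{k-2}\cdot\tfrac25\tau\qquad(k\ge2).$$

So $k_0=O(\ln K)$. If $|z_k|=1$, then $|w_{k+1}|\ge1-\tau>2/3$, so $|z_{k+1}|=1$. For all $k\ge k_0$, therefore,

$$P_k=\sqrt{v_k^2+1}-v_k\ge\frac1{2v_k+1}\ge\frac1{3k}.$$

Summing the recursion for $u_k$,

$$\Delta_K=u_K\ge K+\frac1{60}\ln\frac K{k_0}-\frac12.$$

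Since $2B\alpha K/(MN)=K$, the claim follows for large $K$. ∎

#### A.2.6 Proof of Theorem 4

**(a)** Fix an ordered adjacent pair, and condition on batches in the event of Corollary 2. For $k<K$, use the corrections of Theorem 1 with $a_k(m)=\pi_m(1+\eta)\bar g$. Set $\mathbf U^K(m)=\pi_m\sum_l\mathbf E^K(l)$. Its norm is at most $\pi_mMd_K\le\pi_mMr$.

Let $\Psi(\mathbf Z)$ be the released average on $\Xi'$ as a function of the noise. The matrices $\mathbf Y^K+\mathbf Z^K+\mathbf U^K$ and $\mathbf X^K+\mathbf Z^K$ have the same row mean. So the released average on $\Xi$ equals $\Psi(\mathbf Z+\mathbf U)$.

The map $\mathbf Z\mapsto\mathbf Z+\mathbf U$ is a triangular bijection. Hence $\mathbf U^k$ is also a function of the earlier values $\mathbf Z^l+\mathbf U^l$, and its norm bounds hold for all such values. Thus $\mathbf Z+\mathbf U$ and $\mathbf Z$ are the transcripts of one adaptive composition, whose queries take the value $\mathbf U^k(m)$ on $\Xi$ and $0$ on $\Xi'$.

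Post-processing by $\Psi$ gives the $(\varepsilon,\delta)$ inequality conditionally on the batches. Averaging over the batches adds at most $\delta_0$.

**(b)** Put $V=\sum_m\sigma_m^2$, and use the construction in (a) with $\pi_m=\sigma_m^2/V$. Noiseless agents then make no corrections, and

$$\sum_{k=1}^K\sum_{m:\sigma_m>0}\frac{\|\mathbf U^k(m)\|^2}{\sigma_m^2}\le\frac{(1+\eta)^2\bar g^2K+M^2r^2}V.$$

Apply Lemma 3 to the vectors $\mathbf Z^k(m)/\sigma_m$ with $\sigma_m>0$, and finish as in (a).

**(c)** Use the complete corrections in (6). The final local models on $\Xi$ with noise $\mathbf Z$ equal those on $\Xi'$ with noise $\mathbf Z+\mathbf U$. Since $n=N$, the bound on $S$ holds for every value of the noise, and Lemma 3 applies. ∎

**Optimality of the limit $\mu_0$.** In the instance of Theorem 3(a), $M$ times the released average equals $\pm\frac12\sum_kg_k$ plus an independent $\mathcal N(0,KV)$ variable. The sign depends on the dataset. Let $V=\bar g^2K/\mu_0^2$ and divide by $\sqrt{KV}$. By the law of large numbers, the two laws converge in total variation to $\mathcal N(\pm\mu_0/2,1)$. This pair has privacy curve exactly $\delta_{\mu_0}$. ∎
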